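# Error density estimators in step regression models with many jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the error density can be estimated from $n$ observations when the regression function is a step function with up to $m$ unknown jumps of arbitrary size, and the covariate has an arbitrary unknown density. The errors are independent of the covariate, with bounded variance and a density in a Sobolev ball of order $s>2$. For all $m$, the minimax $L_2$ rate modulo translation is $n^{-s/(2s+1)}+\min\{1,m/(n\log n)\}$. For the density centered at its mean, the second term is replaced by its square root. Hence uniformly consistent estimation is possible exactly when $m=o(n\log n)$, which allows more jumps than observations. The optimal estimator does not locate any jump.

## 1 Introduction

Suppose we observe $n$ independent copies of $(X,Y)$, where $Y=r(X)+\varepsilon$, the covariate $X$ has density $g$, and the error $\varepsilon$ is independent of $X$ with mean zero and density $f$. Let $r$ be a step function with $m$ jumps. Müller, Schick and Wefelmeyer (2015) fit $r$ and estimate $f$ from the residuals. For fixed $m$ they show that this is asymptotically as good as observing the errors, and their estimator of the response density builds on this fact. We ask how many jumps can be tolerated, by any method, and what each of them costs.

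For differentiable $r$, Efromovich (2005) shows that the error density can be estimated as well as from the errors themselves. Known jump points give a linear model. Its residuals are studied for growing dimension by Mammen (1996) and Chen and Lockhart (2001), while Hall and Yao (2003) and Neumann (2007) recover the error distribution from many small known groups. For many *unknown* jump points, the results we know concern second moments under a fixed design; see Tecuapetla-Gómez and Munk (2017) and Hao, Niu and Xiao (2023). Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026) study the error variance under a random design, for Hölder regression functions and under restrictions on $g$. We know of no minimax rate for the error density with a growing number of unknown jumps.

We assume that $f$ has variance at most one and Sobolev smoothness $s>2$, and we use $L_2$ loss. The heights, the lengths of the steps and $g$ are unrestricted. The cost of the jumps is then governed by
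$$\delta=\frac{m}{n\log n}.$$
In Theorem 1 we construct an estimator that uses neither $m$ nor $g$. Up to a translation, it is asymptotically equivalent to a kernel estimator based on the true errors whenever $m=o(n^{(s+1)/(2s+1)}\log n)$. In Theorem 2 we obtain the minimax rates for all $m$, logarithm included. In particular, $f$ remains estimable for $n\le m=o(n\log n)$, where the least squares fit interpolates the data and all residuals vanish. Theorem 3 shows, for $m\le n/\log n$, that knowing $g$ improves the rate modulo translation by at most a power of $\log n$.

The logarithm has the following source. A step that contains a single observation looks like an error. Under a random design, however, the effect of such steps can be extrapolated from steps that contain two, three or more observations. This resembles the estimation of the number of unseen species, where Valiant and Valiant (2011) and Wu and Yang (2019) also gain a factor $\log n$.

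Several ingredients have precedents. Extrapolation in the lag is used for the error variance by Müller and Stadtmüller (1999) and Tong and Wang (2005). Recursions that recover a Fourier transform from products of its values appear in Bartelt, Lohmann and Wirnitzer (1984) and in Hall and Yao (2003). Our main lower bound starts from moment matching as in Wu and Yang (2019). It needs a further idea, because the errors must also be imitated inside the short steps; for this we use a branching construction. The reduction to order-based procedures by Ramsey's theorem follows Moran, Snir and Manber (1985). Theorem 3 uses the fact that spectral gaps hide phases from correlation functions; see Jaming and Kolountzakis (2003).

## 2 Results

Let $\mathcal S_m$ denote the step functions on the line with at most $m\ge1$ jumps. Fix $s>2$ and $R>0$. Let $\mathcal F$ denote the densities $f$ with mean zero and variance at most one whose characteristic function $\varphi$ satisfies
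$$\int(1+t^2)^s|\varphi(t)|^2\,dt\le R.$$
Write $\|\cdot\|$ for the $L_2$ norm. A translation of $f$ can be absorbed into the heights, so the condition $E\varepsilon=0$ is a convention. We therefore also use the distance modulo translation,
$$d(f_1,f_2)=\inf_{x\in\mathbb R}\|f_1-f_2(\cdot-x)\|.$$

Below, $A$ denotes absolute constants, and $c,C$ denote positive constants depending only on $s$ and $R$. All may change from line to line. Statements hold for all $m\geq 1$ and $n\ge n_0(s,R)$. We set
$$b=n^{-1/(2s+1)},\qquad N=\lceil\eta\log n\rceil,$$
with a small $\eta=\eta(s)>0$ fixed in the proof of Theorem 1.

Let $Y_{[1]},\dots,Y_{[n]}$ be the responses arranged by increasing covariate, and read the indices modulo $n$. For $\mathbf t=(t_0,\dots,t_k)$ with $t_0+\dots+t_k=0$, we first estimate
$$\Phi(\mathbf t)=\varphi(t_0)\cdots\varphi(t_k).$$
For a lag $l\ge k$ put
$$S_l(\mathbf t)=\frac1n\sum_{i=1}^n\binom{l-1}{k-1}^{-1}\sum_{0=j_0<j_1<\dots<j_k=l}\exp\big(\mathrm i(t_0Y_{[i+j_0]}+\dots+t_kY_{[i+j_k]})\big).$$
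The regression function cancels from each window that contains no jump. On the quantile scale of $X$, the length of a window with lag $l$ has the Beta$(l,n-l)$ density $\beta_l$, with mean $l/n$. The next lemma shows that a signed combination of lags acts like a much shorter window. Proofs are in Section 3.

**Lemma 1.** *For $1\le k\le N$ there are weights $c_k,\dots,c_{k+2N-2}$, depending only on $k,N,n$, with $\sum_l|c_l|\le A^N$, such that $\sum_lc_l\beta_l$ is a probability density with mean at most $4k^2/(Nn)$.*

Set $S=\sum_lc_lS_l$ if $k\le N$, and $S=S_k$ if $k>N$.

**Lemma 2.** *Let $r\in\mathcal S_m$, let $\varepsilon$ have mean zero and variance at most one, and let $k\le n/4$. Then $|ES(\mathbf t)|\le|\Phi(\mathbf t)|$ and*
$$|ES(\mathbf t)-\Phi(\mathbf t)|\le C\delta\,k\min\{k,N\}\,|\Phi(\mathbf t)|,\qquad \operatorname{Var}S(\mathbf t)\le\frac{A^Nk^3}{n}\min\Big\{1,|\mathbf t|^2+\frac mn\Big\}.$$

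We recover $\varphi$ from these products in two stages. For $0\le v\le1$ we have $|\varphi(v)-1|\le v^2/2$, and hence
$$|\varphi(v)|\ge\max\{1/2,e^{-v^2}\},\qquad|\arg\varphi(v)|\le\min\{\pi/6,v^2\}.\tag{2.1}$$
Put $\mu=\arg\varphi(1)$ and $\varphi_\mu(t)=e^{-\mathrm i\mu t}\varphi(t)$. On $[0,1]$ write $\varphi_\mu=e^\lambda$, where $\lambda=\log|\varphi|+\mathrm i\alpha$ and $\alpha(v)=\arg\varphi(v)-\mu v$. Let
$$B(v,w)=\Phi(v,w,-v-w),\qquad\hat B(v,w)=S(v,w,-v-w).$$
For $v,w\ge0$ with $v+w\le1$ we have $\arg B(v,w)=\alpha(v)+\alpha(w)-\alpha(v+w)$. Since $\alpha(1)=0$,
$$\alpha(v)=\begin{cases}\tfrac12\alpha(2v)+\tfrac12\arg B(v,v),&0\le v\le1/2,\\ \arg B(v,1-v)-\alpha(1-v),&1/2<v<1.\end{cases}\tag{2.2}$$
Iteration expresses $\alpha(v)$ as a series in values of $\arg B$ whose coefficients have absolute sum at most 3. Let $\hat\alpha(v)$ be the same series with the principal argument of $\hat B$ in place of $\arg B$. Let $\hat\lambda(v)$ have imaginary part $\hat\alpha(v)$, and let its real part be the point of $[-v^2,0]$ closest to $\frac12\log|\hat B(v,0)|$.

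In the second stage we compare a response with an average of $k$ later ones. For $0<t\le1/b$ set
$$k=k(t)=\begin{cases}\lceil\max\{t,t^2/N\}\rceil,&t\le e^N,\\ \lceil Nt^2\rceil,&t>e^N.\end{cases}$$
Then $\Phi(t,-t/k,\dots,-t/k)=\varphi_\mu(t)\psi(t)$ with $\psi(t)=\exp\big(k\overline{\lambda(t/k)}\big)$. This suggests
$$\tilde\varphi(t)=\frac{S(t,-t/k,\dots,-t/k)}{\hat\psi(t)},\qquad\hat\psi(t)=\exp\big(k\overline{\hat\lambda(t/k)}\big).$$
For $t>e^N$ put $\hat\varphi(t)=\tilde\varphi(t)$. For $t\le e^N$ let $\hat\varphi(t)$ be the projection of $\tilde\varphi(t)$ onto the disc about zero with radius
$$\varrho(t)=2|\hat B(t,0)|^{1/2}+e^{-3N}.$$
Extend $\hat\varphi$ to negative arguments by complex conjugation.

Let $K$ be a kernel whose Fourier transform $\kappa$ is even, vanishes outside $[-1,1]$, and satisfies $1-|t|^s\le\kappa(t)\le1$ there. The sinc kernel is an example. Our estimator and its counterpart based on the true errors are
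$$\hat f(x)=\frac1{2\pi}\int e^{-\mathrm itx}\kappa(bt)\hat\varphi(t)\,dt,\qquad\bar f(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac{x-\varepsilon_i}b\Big).$$

**Theorem 1.** *For every covariate density $g$, every $r\in\mathcal S_m$ and every $f\in\mathcal F$,*
$$E\|\hat f-\bar f(\cdot+\mu)\|^2\le C\Big(\frac m{n\log n}\Big)^2+\frac{C\,n^{-2s/(2s+1)}}{\log n}.$$

Plancherel's identity gives $E\|\bar f-f\|^2\le Cn^{-2s/(2s+1)}$. The bound in Theorem 1 is of smaller order if $m=o(n^{(s+1)/(2s+1)}\log n)$.

We turn to lower bounds. The next lemma says that about $pn\log n$ jumps can imitate independent noise that affects a fraction $p$ of the observations.

**Lemma 3.** *Let $0<p\le1/20$. Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics on $[0,1]$. Independently, let $\zeta_1,\dots,\zeta_n$ be independent with $P(\zeta_i=j)=(1-p)p^j$, $j\geq0$. There are random step functions $r_0,r_1$ on $[0,1]$, independent of these variables, with nonnegative integer values and at most $Apn\log n$ jumps in expectation, such that the laws of*
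$$\big(r_0(U_{(i)})\big)_{i\le n}\qquad\text{and}\qquad\big(r_1(U_{(i)})+\zeta_i\big)_{i\le n}$$
*differ by at most $A/n$ in total variation.*

Together with Theorem 1 this gives our main result.

**Theorem 2.** *Let $s>2$ and let $R\ge R_0(s)$ be sufficiently large. Take infima over all estimators, and suprema over all densities $g$, all $r\in\mathcal S_m$ and all $f\in\mathcal F$. Then, uniformly in $m\ge1$,*
$$\inf_{\tilde f}\sup\big(E\,d(\tilde f,f)^2\big)^{1/2}\asymp n^{-s/(2s+1)}+\min\Big\{1,\frac m{n\log n}\Big\},\tag{2.3}$$
$$\inf_{\tilde f}\sup\big(E\|\tilde f-f\|^2\big)^{1/2}\asymp n^{-s/(2s+1)}+\min\Big\{1,\frac m{n\log n}\Big\}^{1/2}.\tag{2.4}$$
*Both statements remain true if $g$ is required to be positive and smooth. They also hold for each fixed $g$ if the estimators may use the covariates only through their order.*

Thus the rate for observed errors is attainable modulo translation exactly when $m=O(n^{(s+1)/(2s+1)}\log n)$. For $f$ itself it is attainable exactly when $m=O(n^{1/(2s+1)}\log n)$. The difference comes from rare large errors, which move the mean and can be mistaken for short high steps. Our estimator for (2.4) uses $m$ to choose the centering.

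If $g$ is known, one can select very short windows directly. This does not change the power of $n$ in (2.3).

**Theorem 3.** *Let $s$ and $R$ be as in Theorem 2, let $g$ be any known density, and let $m\le n/\log n$. Then*
$$\inf_{\tilde f}\sup_{r\in\mathcal S_m,\,f\in\mathcal F}\big(E\,d(\tilde f,f)^2\big)^{1/2}\ge c\Big(n^{-s/(2s+1)}+\frac m{n(\log n)^s}\Big).$$

We have not determined the exact logarithmic factor or the consistency threshold for known $g$, and we do not treat $s\le2$.

**Remark 1.** The gain of $\log n$ needs a random design. Suppose the covariates $x_1<\dots<x_n$ are fixed and $m\le n$, and take $p=m/(20n)$. The function with $r(x_i)=\zeta_i$ has at most $m/10$ jumps in expectation and imitates the noise $\zeta_i$ exactly. The proof of Theorem 2 then gives the lower bound $cm/n$ modulo translation.

## 3 Proofs

**Proof of Lemma 1.** Let $W(v)=v^{k-1}(1-v)^{n-k-2N+1}$. The ratios $\beta_l/W$, $k\le l\le k+2N-2$, are multiples of the Bernstein polynomials of degree $2N-2$. They therefore span all polynomials of degree at most $2N-2$.

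Put $a=n-N+1$. The orthogonal polynomial of degree $N$ for the weight $W$ on $[0,1]$ is the Jacobi polynomial
$$J(v)={}_2F_1(-N,a;k;v)=1-\frac{Na}kv+\frac{N(N-1)a(a+1)}{2k(k+1)}v^2-\cdots,$$
with zeros $0<x_1<\dots<x_N<1$; see Szegő (1975), Section 4.21. Choose the weights so that $\beta=\sum_lc_l\beta_l$ is the probability density proportional to $W(v)J(v)^2/(v-x_1)^2$. By orthogonality, $\int(v-x_1)\beta(v)\,dv=0$, so $\beta$ has mean $x_1$. The first coefficients of $J$ give
$$\frac1{x_1}\ge\frac{\sum_jx_j^{-2}}{\sum_jx_j^{-1}}=\frac{Na}k-\frac{(N-1)(a+1)}{k+1}=\frac{Na+k(a+1-N)}{k(k+1)}\ge\frac{Nn}{4k^2}.$$

To bound the weights, put $D=3N$ and substitute $v=z/(1+z)$. Then
$$\beta_l(v)\,dv=(n-1)\binom{n-2}{l-1}z^{l-1}(1+z)^{-n}\,dz.$$
Restricting $\int|\beta|=1$ to $z\le D/n$ shows that
$$P(x)=\sum_lc_l\binom{n-2}{l-1}(D/n)^{l-1}x^{l-1}$$
satisfies $\int_0^1|P|\le e^D$. Expand $P$ in Legendre polynomials on $[0,1]$. The one of degree $j$ is bounded by one, has squared norm $1/(2j+1)$, and has coefficients of absolute sum at most $8^j$. Hence the coefficients of $P$ have absolute sum at most $A^D$. Since $\binom{n-2}{l-1}(D/n)^{l-1}\ge2^{-D}$ for $1\le l\le D$, we obtain $\sum_l|c_l|\le A^N$. ∎

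**Proof of Lemma 2.** By the quantile transformation we may take $X$ uniform on $[0,1]$. Identify $0$ and $1$. On this circle $r$ has at most $m+1\le2m$ jumps.

By exchangeability, $ES_l$ is the expectation of the summand whose window starts at $X_1$. The distance from $X_1$ to its $l$-th successor is independent of $X_1$ and has density $\beta_l$. Given that this distance is $v$, a random choice of $k-1$ of the intermediate points is an ordered uniform sample from the arc. Therefore
$$ES_l(\mathbf t)=\Phi(\mathbf t)\int M(v)\beta_l(v)\,dv,\qquad M(v)=E\exp\Big(\mathrm i\sum_{j=0}^kt_j\,r(X+vV_j)\Big),$$
where $V_0=0$, $V_k=1$, and $V_1<\dots<V_{k-1}$ are uniform order statistics independent of $X$. The function $M$ does not depend on $l$.

We have $|M|\le1$. Since the arc contains a jump with probability at most $2mv$, we also have $|M(v)-1|\le4mv$. Now $ES$ is $\Phi$ times the integral of $M$ against a probability density. The mean of this density is at most $4k^2/(Nn)$ if $k\le N$, and it is $k/n$ otherwise. This proves the assertions about $ES$.

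Let $\Sigma=n(S_l-1)$, and let $\Sigma'$ be the corresponding sum for the first $n-1$ observations. The inequality of Efron and Stein (1981) gives $\operatorname{Var}\Sigma\le nE|\Sigma-\Sigma'|^2$. The difference $\Sigma-\Sigma'$ consists of $2l+1$ terms. Up to sign, each is an average of variables $\exp(\mathrm i\sum_jt_jY_{[i_j]})-1$ formed from observations within $l$ places of the $n$-th one.

Given the covariates, each term has second moment at most 4. This improves to $|\mathbf t|^2$ if $r$ takes the same value at all these observations. The rank of $X_n$ is uniform and independent of the order statistics, so that event fails with probability at most $4lm/n$. Hence
$$\operatorname{Var}S_l\le\frac{(2l+1)^2}n\min\{4,|\mathbf t|^2+16lm/n\}.$$
Minkowski's inequality and Lemma 1 complete the proof. ∎

**Proof of Theorem 1.** The letter $Z$ denotes nonnegative random variables, possibly depending on the frequency, with $EZ^2\le CA^N/n$ uniformly. This class is stable under multiplication by $A^N$. Only finitely many absolute constants $A$ occur, and none depends on $\eta$. We choose $\eta$ so small that $A^N\le Cb^{-1/2}$ for each of them.

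Let $\varphi_n(t)=n^{-1}\sum_ie^{\mathrm it(\varepsilon_i-\mu)}$. By Plancherel's identity it suffices to show
$$\int_0^{1/b}E|\hat\varphi(t)-\varphi_n(t)|^2\,dt\le C\delta^2+\frac C{nbN}.\tag{3.1}$$

In a first step we treat the denominator. Lemma 2 gives $|\hat B-B|\le C\delta+Z$. At the arguments used for $\hat\lambda$, (2.1) gives $|B|\ge1/8$ and $|\arg B|\le\pi/2$. Thus $|\arg\hat B-\arg B|\le A|\hat B-B|$, and the same bound holds for the error of the truncated logarithm. Minkowski's inequality, applied to the series from (2.2), yields
$$|\hat\lambda(v)-\lambda(v)|\le C\delta+Z,\qquad0\le v\le1.\tag{3.2}$$
Write $\psi(t)/\hat\psi(t)=e^z$ with $z=k\,\overline{(\lambda-\hat\lambda)(t/k)}$. The truncation of $\operatorname{Re}\hat\lambda$ gives
$$|\hat\psi(t)|\ge e^{-t^2/k},\qquad|e^z-1|\le|z|\exp\big(\min\{|z|,t^2/k\}\big).\tag{3.3}$$
From now on $S$ and $\Phi$ are evaluated at $(t,-t/k,\dots,-t/k)$.

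In a second step let $t\le e^N$. Then $t^2/k\le N$, $k\le A^N$ and $k\min\{k,N\}\le2(1+t^2)$. We claim that
$$|\hat\varphi(t)-\varphi_\mu(t)|\le C\delta(1+t^2)\big(|\varphi(t)|+e^{-3N}\big)+Z.\tag{3.4}$$

Suppose first that $\delta(1+t^2)\le c_0$, with $c_0$ a small constant. If the variable $Z$ in (3.2) is at most $\delta$, then $|z|\le Ck\delta\le C$. Otherwise $|z|\le CkZ$. So (3.3) gives $|e^z-1|\le Ck\delta+Z$ with a new $Z$. Now write
$$\tilde\varphi-\varphi_\mu=\frac{S-ES}{\hat\psi}+\frac{ES}\psi(e^z-1)+\frac{ES-\Phi}\psi.$$
By Lemma 2, this is at most $C\delta(1+t^2)|\varphi(t)|+Z$ in modulus.

The projection adds at most $(|\varphi(t)|-\varrho(t))_+$ to the error. If this term is positive, then $|\hat B(t,0)|<|\varphi(t)|^2/4$ and $|\varphi(t)|>e^{-3N}$. For small $c_0$, Lemma 2 gives $|E\hat B(t,0)|\ge|\varphi(t)|^2/2$. Therefore
$$|\varphi(t)|\le4e^{3N}|\hat B(t,0)-E\hat B(t,0)|.$$
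The added term is thus of type $Z$, and (3.4) holds.

Suppose next that $\delta(1+t^2)>c_0$. Since $|E\hat B(t,0)|\le|\varphi(t)|^2$,
$$|\hat\varphi-\varphi_\mu|\le\varrho+|\varphi|\le3|\varphi|+2Z^{1/2}+e^{-3N}\le3|\varphi|+2e^{-3N}+e^{3N}Z.$$
This again gives (3.4).

The variable $|\varphi_n-\varphi_\mu|$ is of type $Z$. Squaring and integrating (3.4) shows that $t\le e^N$ contributes at most $C\delta^2+CA^N/n$ to (3.1).

In a third step let $e^N<t\le1/b$. Here $N<k\le n/4$ and $t^2/k\le1/N$. Condition on the covariates and write
$$S=\frac1n\sum_{i=1}^n\omega_i\,e^{\mathrm it\varepsilon_{[i]}}W_i,\qquad W_i=\exp\Big(-\frac{\mathrm it}k\sum_{j=1}^k\varepsilon_{[i+j]}\Big).$$
The $\omega_i$ are constants of modulus one, and at most $2mk$ of them differ from one. Put
$$\Delta=\delta+(A^N/n)^{1/2},\qquad\gamma=N^2t^2\Delta,$$
so that $2mk/n\le C\gamma$. With $\psi_0=EW_i=e^{-\mathrm i\mu t}\psi$ we have
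$$S-\psi\varphi_n=\frac1n\sum_i\omega_i(e^{\mathrm it\varepsilon_{[i]}}-\varphi)(W_i-\psi_0)+\frac\varphi n\sum_i\omega_i(W_i-\psi_0)+\frac{\psi_0}n\sum_i(\omega_i-1)e^{\mathrm it\varepsilon_{[i]}}.$$
Of two distinct indices, at least one lies outside the window of the other. Hence the terms of the first sum are orthogonal. Each term of the second sum is independent of all but at most $2k$ terms. Since $\operatorname{Var}W_i\le t^2/k$, we obtain
$$E|S-\psi\varphi_n|^2\le C\Big(\frac1{nN}+\frac{t^2|\varphi|^2}n+\gamma^2|\varphi|^2+\frac\gamma n\Big).\tag{3.5}$$

Next, $\hat\varphi-\varphi_n=(S-\psi\varphi_n)/\hat\psi+\varphi_n(e^z-1)$. By (3.2) and (3.3),
$$|\hat\psi|\ge e^{-1},\qquad|e^z-1|\le A\min\{1,|z|\},\qquad E|z|^2\le C\gamma^2.$$
Together with $E|\varphi_n-\varphi_\mu|^4\le A/n^2$ and the Cauchy–Schwarz inequality, this gives
$$E|\varphi_n(e^z-1)|^2\le C(\gamma^2|\varphi|^2+\gamma/n).$$
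Thus the right side of (3.5) also bounds $E|\hat\varphi-\varphi_n|^2$. Its integral over $e^N<t\le1/b$ is at most
$$C\Big(\frac1{nbN}+\frac1n+N^4e^{-2N(s-2)}\Delta^2+\frac{N^2\Delta}{nb^3}\Big).$$
The last term in parentheses is at most $\Delta^2+N^4/(n^2b^6)$. Since $s>2$, both $N^4e^{-2N(s-2)}$ and $N^5/(nb^5)$ are bounded. By the choice of $\eta$, $A^N/n\le C/(nbN)$. This proves (3.1). ∎

**Proof of Lemma 3.** Let $L=\lceil2\log n\rceil$ and $I=[1/(30L),L/30]$. By the extremal property of the Chebyshev polynomial $T_L$, every polynomial $P$ of degree at most $L$ satisfies
$$|P(0)|\le T_L\Big(\frac{L^2+1}{L^2-1}\Big)\max_I|P|\le\Big(\frac{L+1}{L-1}\Big)^L\max_I|P|\le9\max_I|P|.$$
The Hahn–Banach theorem gives a signed measure $\sigma=\sigma_+-\sigma_-$ on $I$, of total variation at most 9, with $\int P\,d\sigma=P(0)$ for all such $P$. Put
$$\nu_0(dw)=pw^{-1}\sigma_+(dw),\qquad\nu_1(dw)=pw^{-1}\sigma_-(dw),\qquad\Psi_j(z)=\int(e^{wz}-1)\,\nu_j(dw).$$
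Then $\int w\,d\nu_j\le9p$ and $\nu_j(I)\le270pL$. In the power series of $\Psi_0(z)-\Psi_1(z)-pz$, all terms up to degree $L+1$ vanish. So for any element $z$ of a unital Banach algebra with norm $|z|_1\le4$,
$$|\Psi_0(z)-\Psi_1(z)-pz|_1\le36p\sum_{i>L}\frac{(4L/30)^i}{i!}\le2\sum_{i>L}e^{-i}\le2n^{-2}.\tag{3.6}$$

We define two types of random step functions, called *patterns*, recursively.

- A pattern of type 0 and size $v$ starts as the zero function on an interval of length $v$. Mark the interval by a Poisson process with intensity $dx\,\nu_0(dw)$. At each point $(x,w)$, cut the interval and insert an independent pattern of type 0 and size $w$, raised by 1.
- A pattern of type 1 and size $v$ starts as the zero function on an interval of length $v/(1-p)$. The intensity is $dx\,\nu_1(dw)$. The inserted patterns are of type 1 and size $w$, and each is raised by an independent copy of $1+\zeta_1$.

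Insertions lengthen the interval. Since $9p/(1-p)<1/2$, the expected total size at least halves from one generation to the next. The expected number of insertions over all generations is therefore at most $ApLv$. Each adds at most two jumps. In particular, patterns are almost surely step functions on bounded intervals.

Sample a pattern at the points of a unit-rate Poisson process and record the values from left to right. For type 1, add an independent copy of $\zeta_1$ to each value. The result is a finite word over the alphabet $\{0,1,2,\dots\}$. Denote its law by $Q_j(v)$.

Finite signed measures on words form a Banach algebra under concatenation, with the $\ell_1$ norm $|\cdot|_1$ and with the empty word as unit. Let $\mathbf o$ be the word consisting of the letter 0. Let $\Gamma$ be the isometric homomorphism that raises every letter by one.

Along the initial interval, sample points and insertions form a marked Poisson process. The word is therefore a concatenation of a Poisson number of independent, identically distributed pieces. This gives $Q_j(v)=\exp(v\Lambda_j)$ with $\Lambda_j$ free of $v$. Applying the same formula to the inserted patterns, we find
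$$\Lambda_0=\mathbf o-1+\Psi_0(\Gamma\Lambda_0),\qquad\Lambda_1=\sum_{i\ge0}p^i\Gamma^i\big(\mathbf o-1+\Psi_1(\Gamma\Lambda_1)\big).$$
The second equation implies
$$\Lambda_1=\mathbf o-1+p\Gamma\Lambda_1+\Psi_1(\Gamma\Lambda_1).\tag{3.7}$$

We can write $\Lambda_1=\tau(\Pi-1)$, where $\Pi$ is a distribution on nonempty words and $\tau<\infty$ is the rate of nonempty pieces. An insertion of size $w$ yields a nonempty word with probability $1-e^{-w\tau}\le w\tau$. Hence $\tau\le(1+9p\tau)/(1-p)$. It follows that $\tau\le2$ and $|\Lambda_1|_1\le4$.

The $\exp(v\Lambda_j)$ are probability measures, so they have norm one. The identity
$$e^{w\Lambda_0}-e^{w\Lambda_1}=\int_0^we^{v\Lambda_0}(\Lambda_0-\Lambda_1)e^{(w-v)\Lambda_1}\,dv$$
therefore gives $|Q_0(w)-Q_1(w)|_1\le w|\Lambda_0-\Lambda_1|_1$. With (3.6) and (3.7),
$$|\Lambda_0-\Lambda_1|_1\le|\Psi_0(\Gamma\Lambda_0)-\Psi_0(\Gamma\Lambda_1)|_1+2n^{-2}\le\tfrac12|\Lambda_0-\Lambda_1|_1+2n^{-2}.$$
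Consequently $|Q_0(2n)-Q_1(2n)|_1\le8/n$.

Let $r_j$ be the pattern of type $j$ and size $2n$, rescaled to $[0,1]$. Before rescaling it has length at least $2n$. Given the pattern, the word thus has fewer than $n$ letters with probability at most $2/n$. Otherwise keep $n$ letters chosen at random, in their order. Given the pattern, their rescaled positions are uniform order statistics. This operation is the same for both types and does not increase total variation, which proves the lemma. ∎

**Proof of Theorem 2.** We begin with the upper bounds. For $\delta>1$ use the zero function. For $\delta\le1$, Theorem 1 gives the upper bound in (2.3).

For (2.4), choose $h=2^{-J}$ with $\sqrt\delta/2<h\le\sqrt\delta$, so that $J\le C\log n$. Set
$$\hat\mu=-\frac{\hat\alpha(h)}h=-\sum_{j=1}^J2^{j-1}\arg\hat B(2^{-j},2^{-j}).$$
By (2.1), $|\mu+\alpha(h)/h|\le h$. Lemma 2 gives
$$\big(E(\hat\mu-\mu)^2\big)^{1/2}\le h+C\sum_{j=1}^J2^j\Big(\delta+\Big(\frac{A^N}n\Big)^{1/2}\big(2^{-j}+\sqrt{m/n}\big)\Big)\le C\sqrt\delta+C\Big(\frac{A^N}n\Big)^{1/2}\log n.$$
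The last term is at most $Cn^{-s/(2s+1)}$. Since
$$\|\hat f(\cdot-\hat\mu)-f\|\le\|\hat f-f(\cdot+\mu)\|+|\hat\mu-\mu|\,\|f'\|,$$
the upper bound in (2.4) follows. Both estimators use the covariates only through their order.

For the lower bounds we first compare the two distances. Suppose $f_1,f_2\in\mathcal F$ have characteristic functions that are real on $[-1,1]$. On this interval $|\varphi_1(t)-e^{\mathrm itx}\varphi_2(t)|\ge|\sin(tx)|/2$. Hence $\|f_1-f_2(\cdot-x)\|\ge c\min\{1,|x|\}$. On the other hand, $\|f_2(\cdot-x)-f_2\|\le C\min\{1,|x|\}$. The triangle inequality gives
$$d(f_1,f_2)\ge c\|f_1-f_2\|.\tag{3.8}$$

The term $n^{-s/(2s+1)}$ is classical. Take $r=0$, and let $f_0$ be the $N(0,1/2)$ density. Let $\chi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For small $c_1$, the symmetric densities
$$f_0(y)+c_1b^s\sum_{0\le j<1/b}\omega_j\chi(|y|/b-j),\qquad\omega_j\in\{0,1\},$$
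belong to $\mathcal F$. Their $n$-fold products have Kullback–Leibler divergence at most $Cc_1^2/b$ from that of $f_0$. The Varshamov–Gilbert bound selects $e^{c/b}$ of them at mutual $L_2$ distance of order $b^s$. Fano's lemma and (3.8) give the bound $cb^s$ for both losses; see Tsybakov (2009), Chapter 2.

For the second term, apply Lemma 3 with $p=c_2\min\{1,\delta\}$. Choose $c_2\le1/20$ so small that $r_0$ and $r_1$ have at most $m/10$ jumps in expectation. Let $D=1$ for (2.3), and $D=p^{-1/2}/2$ for (2.4). With $\varepsilon\sim f_0$, let $f_1$ be the density of $\varepsilon+D(\zeta_1-E\zeta_1)$. It has mean zero and variance $1/2+D^2p/(1-p)^2\le1$, and $|\varphi_1|\le|\varphi_0|$. So $f_1\in\mathcal F$.

For $D=1$ and $\cos t\le0$,
$$\frac{|\varphi_1(t)|}{|\varphi_0(t)|}=\frac{1-p}{|1-pe^{\mathrm it}|}\le1-p.$$
Translations do not change these moduli, so $d(f_0,f_1)\ge cp$. For $D=p^{-1/2}/2$ we have $\|f_1-f_0(\cdot+DE\zeta_1)\|\le2p\|f_0\|$, and $DE\zeta_1$ is of order $\sqrt p$. Hence $\|f_1-f_0\|\ge c\sqrt p$ if $c_2$ is small.

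Consider two hypotheses on the quantile scale of $X$. Under the first, the regression function is $Dr_0$ and the error density is $f_0$. Under the second, they are $D(r_1+E\zeta_1)$ and $f_1$. In both cases the ordered responses are $D\theta_i+\varepsilon_i$, where $\theta$ is the corresponding word of Lemma 3 and the $\varepsilon_i\sim f_0$ are independent of everything else.

Given an estimator, use the test that selects the closer of $f_0$ and $f_1$. It suffices to show that its two error probabilities sum to at least $0.9$. Indeed, one of them is then at least $0.45$. The random regression function leaves $\mathcal S_m$ with probability at most $0.1$. So for some $r\in\mathcal S_m$, the loss is at least half the distance between $f_0$ and $f_1$ with probability at least $0.35$. For estimators that use only the order of the covariates, the required bound follows directly from Lemma 3.

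For a general estimator we must choose $g$. Let $I=\{a_1<\dots<a_n\}$ be a set of positive integers, and let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. Let $P(I,\theta)$ be the probability that the test selects $f_1$ when it is given the pairs $(a_i+V_i,D\theta_i+\varepsilon_i)$ in random order.

Take a finite set $\Theta$ of words with probability at least $0.99$ under both hypotheses. Color each $I$ by the vector $(\lfloor100P(I,\theta)\rfloor)_{\theta\in\Theta}$. There are finitely many colors. By Ramsey's theorem there are integers $h_1<h_2<\cdots$ all of whose $n$-subsets have the same color. Fix one such subset $I_0$.

Let $g$ be the density of $X=h_{\lceil MU\rceil}+V$, with $U,V$ independent and uniform on $(0,1)$. Replace $r_j$ by the function that equals $r_j(i/M)$ on $[h_i,h_{i+1})$ for $i\le M$, continued without further jumps. It has no more jumps than $r_j$.

As $M\to\infty$, with probability tending to one, the $\lceil MU_i\rceil$ are distinct and $r_j(\lceil MU_i\rceil/M)=r_j(U_i)$ for all $i\le n$. For large $M$, the test therefore selects $f_1$ under hypothesis $j$ with a probability within $0.03$ of $E_jP(I_0,\theta)$. By Lemma 3, these two expectations differ by at most $A/n$. So the error probabilities sum to at least $0.93$ for large $n$. The sum stays above $0.9$ if $g$ is replaced by a positive smooth density sufficiently close in $L_1$. ∎

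**Proof of Theorem 3.** We may take $X$ uniform on $[0,1]$. The first term was obtained in the previous proof.

Let $L=\lceil2\log n\rceil$, and divide $[0,1]$ into $M=\lceil8n/L\rceil$ equal cells. The probability that some cell contains more than $L$ covariates is at most $M(e/8)^L$, which tends to zero.

Let $f_*$ be the density proportional to $(\sin y/y)^4$. It has variance $3/4$, and its Fourier transform vanishes outside $[-4,4]$. With $u=16L$ put
$$f^\vartheta(y)=f_*(y)\big(1+u^{-s}\cos(uy+\vartheta)\big).$$
The Fourier transforms of $f^\vartheta$ and $f_*$ agree on $[-4,4]$, so $f^\vartheta$ is a density with mean zero and variance $3/4$. It belongs to $\mathcal F$ for $R\ge R_0(s)$. By (3.8),
$$d(f^0,f^\vartheta)\ge cu^{-s}\vartheta,\qquad0\le\vartheta\le1.\tag{3.9}$$

Consider a cell with height $-z$ that contains $k$ observations, $1\le k\le L$. The joint density of its responses is
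$$H_\vartheta(z)=\prod_{i=1}^kf^\vartheta(y_i+z)=\sum_{|l|\le L}e^{\mathrm il\vartheta}e^{\mathrm iluz}F_l(z).$$
Here each $F_l$ is a multiple of $\prod_if_*(y_i+z)$, with a factor free of $z$ and $\vartheta$. Its spectrum lies in $[-u/4,u/4]$.

Choose a smooth odd function $\phi$ of period one with $\phi(x)=x$ for $|x|\le1/4$. Choose a smooth even function $\chi$ with compact support that equals one on $[-2,2]$. Then
$$t\mapsto\mathrm i\big(t/u-\phi(t/u)\big)\,\chi\big(t/(uL)\big)$$
is the Fourier transform of a real signed measure $\sigma$ with total variation $|\sigma|_1\le AL$. This holds because $x\chi(x)$, $\chi(x)$ and $\phi(x)$ are Fourier transforms of finite measures, and dilation preserves total variation.

The transform equals $\mathrm il$ for $|t-lu|\le u/4$ and $|l|\le L$. In particular, $\sigma$ has mass zero and $|\sigma|_1\ge L$. For the convolution exponential $e^{\vartheta\sigma}$, Fourier inversion gives
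$$H_\vartheta(z)=\int H_0(z+z')\,e^{\vartheta\sigma}(dz').\tag{3.10}$$

Put $q=m/(40M)<1$ and $\vartheta=q\log2/|\sigma|_1$, so that $cm/n\le\vartheta\le1$. With $|\sigma|$ the variation measure of $\sigma$, define
$$\pi_1=(1-q)\sum_{j\ge0}q^j\big(|\sigma|/|\sigma|_1\big)^{*j},\qquad\pi_0=e^{\vartheta\sigma}*\pi_1.$$
Since $|\sigma|*\pi_1\le|\sigma|_1\pi_1/q$, we have
$$|\pi_0-\pi_1|\le\big(e^{\vartheta|\sigma|_1/q}-1\big)\pi_1=\pi_1.$$
Thus $\pi_0$ and $\pi_1$ are probability measures, and each has mass at most $2q$ outside zero.

Under the first hypothesis, let the error density be $f^0$ and draw the values $z$ of the cells independently from $\pi_0$. Under the second, use $f^\vartheta$ and $\pi_1$. In both cases the expected number of jumps is at most $4qM=m/10$. By (3.10),
$$\int H_0\,d\pi_0=\int H_\vartheta\,d\pi_1.$$
So if no cell contains more than $L$ covariates, the responses have exactly the same conditional law under the two hypotheses. The testing argument in the proof of Theorem 2, together with (3.9), gives the lower bound $cm/(n(\log n)^s)$. ∎
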